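# LOWER BOUNDS FOR THE LOCAL CONVERGENCE OF PRECONDITIONED PROXIMAL PHASE RETRIEVAL WITH A GRATING MASK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of the P³ALM algorithm of Chang, Marchesini, Lou and Zeng depends on an unknown Kurdyka–Łojasiewicz exponent $\tau$. We prove lower bounds for one fixed design: two noiseless one-dimensional Fourier patterns without oversampling, one unmasked and one taken through a sinusoidal grating. For every even $n\ge6$ we construct an object in $\mathbb C^n$, unique up to trivial ambiguities, with $\tau=1-2^{4-n}$. From almost every nearby start, P³ALM with admissible constant stepsizes has error of exact order $k^{-1/(2^{n-4}-2)}$. For a complex Gaussian object the local convergence is linear with high probability, but each digit of accuracy costs $\exp(\Theta(\sqrt n))$ iterations. We identify the limit law of this exponent as a functional of Brownian motion.

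**Key words.** Phase retrieval; Masked Fourier measurements; Proximal alternating linearized minimization; Kurdyka–Łojasiewicz exponent; Lower bounds; Sinai's walk.

**AMS subject classifications.** 49N45, 65K05, 90C26, 14P15, 60F17

## 1. Introduction

Let $\mathcal A:\mathbb C^n\to\mathbb C^m$ be linear and let $f=|\mathcal Au^\star|^2$ be the intensities produced by an unknown object $u^\star$. Phase retrieval asks for a point of

$$\mathcal S(f)=\{u\in\mathbb C^n:\ |\mathcal Au|^2=f\}.\tag{1.1}$$

For masked Fourier operators, Chang, Marchesini, Lou and Zeng [9] introduced a least squares model (LSPR) and a partially preconditioned version (P³ALM) of the PALM algorithm [4]. Their rate estimate [9, Corollary 4.3] depends on the Kurdyka–Łojasiewicz (KL) exponent $\tau$ of the model. The error decays geometrically if $\tau\le\frac12$, and is $O(k^{-(1-\tau)/(2\tau-1)})$ otherwise. They observe linear convergence in their noiseless experiments and leave $\tau$ undetermined. We ask whether the estimate can be made linear, or at least uniform in $n$, for noiseless masked Fourier data with a unique solution.

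Positive results either use oversampling or leave the exponent open. Chen, Fannjiang and Liu [10] prove local linear convergence of alternating projections for oversampled coded diffraction patterns. Noll and Rondepierre [16] obtain a power rate, with unspecified exponent, for error reduction.

On the negative side, Barnett, Epstein, Greengard and Magland [2] show that nontransversal solutions destroy local Lipschitz stability and stall the usual algorithms. Iwen, Merhi and Perlmutter [14] treat bandlimited masks, the class to which our design belongs. They prove worst-case lower bounds on global Lipschitz constants that are polynomial in $n$. Exponentially large worst-case constants are known for finite sections of infinite-dimensional problems [1, 7]. Huang and Xu [13] prove a hardness result for one-dimensional Fourier phase retrieval, conditional on $\mathrm P\ne\mathrm{NP}$. To our knowledge, neither an exponentially large Łojasiewicz *order* nor a superpolynomial local condition number at a *typical* object has been shown for masked Fourier data.

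We establish both for a single pair of masks, the constant mask and a sinusoidal grating. Our contributions are as follows.

1) For even $n\ge6$ we give an explicit object, unique up to trivial ambiguities, with $1/(1-\tau)=2^{n-4}$. The sublinear estimate of [9] is attained from almost every nearby start. Under the stepsize condition of [9], there is also a start from which the error stays above a constant for a number of iterations doubly exponential in $n$.

2) For a Gaussian object, the logarithm of the local condition number, divided by $\sqrt n$, converges in law to an explicit positive random variable. The local linear rate of P³ALM is therefore $1-\exp(-\Theta(\sqrt n))$ in probability. Slow convergence is thus not confined to special objects.

3) We complement these results with upper bounds at isolated solutions with positive data. Exponential growth of $1/(1-\tau)$ is the worst possible for any operator. The base $2$ is optimal for our masks among solutions with one degenerate direction. One oversampled pattern reduces the growth to at most linear.

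Two ideas come from elsewhere. Repeated squaring is the classical source of large Łojasiewicz exponents [15]. It also appears in the study of cyclic projections [5] and in Tarnai's Leonardo frameworks (see [11]). Here it has to be realized inside a prescribed overdetermined system in which only the object is free. The relation between small eigenvalues and the valleys of a random potential comes from Sinai's walk [18, 6]. Our problem has an additional signed constraint, which must be shown to remove exactly one slow mode.

Section 2 describes the model and states the theorems. Section 3 gives the local convergence analysis. Sections 4 and 5 treat the worst-case and the Gaussian object, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2. Model and main results

### 2.1. The model and the algorithm

Throughout, $\mathcal A$ has full column rank and $f=|\mathcal Au^\star|^2$ has positive entries. Fix $\sigma>0$. The LSPR objective, normalized to have minimum zero, is

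$$\mathcal F(u,z)=\tfrac\sigma2\|z-\mathcal Au\|^2+B(z),\qquad B(z)=\mathcal B(|z|^2,f)-\mathcal B(f,f).\tag{2.1}$$

Here $\mathcal B(g,f)$ is any one of the three metrics of [9]:

$$\tfrac12\|\sqrt g-\sqrt f\|^2,\qquad \tfrac12\textstyle\sum_j(g_j-f_j\log g_j),\qquad \tfrac12\|g-f\|^2 .$$

Starting from $u^0$ and $z^0=\mathcal Au^0$, P³ALM computes

$$\begin{aligned}
u^{k+1}&=(1-\tfrac\sigma c)u^k+\tfrac\sigma c(\mathcal A^*\mathcal A)^{-1}\mathcal A^*z^k,\\
z^{k+1}&\in\arg\min_z\ B(z)+\tfrac d2\big\|z-(1-\tfrac\sigma d)z^k-\tfrac\sigma d\mathcal Au^{k+1}\big\|^2 .
\end{aligned}\tag{2.2}$$

We fix constant stepsizes $c,d>\sigma/2$ and call them admissible. This range contains the range $c>\sigma/2$, $d>\sigma$ of the convergence theorem in [9]. It also contains the default values $c=\sigma/1.5$, $d=\sigma/1.7$ used there.

Let $\mathbb T$ be the unit circle and $z^\star=\mathcal Au^\star$. Define

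$$e_k=\min_{\zeta\in\mathbb T}\big(\|u^k-\zeta u^\star\|+\|z^k-\zeta z^\star\|\big),\qquad \rho=\limsup_{k\to\infty}e_k^{1/k},$$

$$R(u)=\big\||\mathcal Au|^2-f\big\|,\qquad \mathcal K=\limsup_{u\to u^\star,\ u\notin\mathbb Tu^\star}\frac{\operatorname{dist}(u,\mathbb Tu^\star)}{R(u)} .$$

Thus $\rho$ is the linear rate and $\mathcal K$ is the local condition number.

The KL exponent $\tau$ is the least number such that $\|\nabla\mathcal F\|\ge C^{-1}\mathcal F^\tau$ near $(u^\star,z^\star)$ for some $C$. We call $u^\star$ *isolated* if $\mathcal S(f)$ coincides with $\mathbb Tu^\star$ near $u^\star$. Its *corank* is the real dimension of the kernel of the differential of $u\mapsto|\mathcal Au|^2$ at $u^\star$, minus one for the global phase.

### 2.2. Main results

Fix $0<a<\frac12$, let $\mathbf F$ be the unitary discrete Fourier transform on $\mathbb Z_n$, and put

$$\mathcal A_au=\big(\mathbf Fu,\ \mathbf F(I_a\circ u)\big),\qquad I_a(t)=1+2a\cos(2\pi t/n).\tag{2.3}$$

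The eigenvalues of $\mathcal A_a^*\mathcal A_a$ lie in $[1,5]$, so the operator is well conditioned. The data are invariant under the global phase and under the conjugate inversion $u(t)\mapsto\overline{u(-t)}$.

**Theorem 1.** *Let $n\ge6$ be even, $\mathcal A=\mathcal A_a$ and $q=2^{n-4}$. There is an object $u^\star$ whose data lie between two positive constants depending only on $a$, and for which the following hold.*

*(i) Up to global phase and conjugate inversion, $u^\star$ is the only point of $\mathcal S(f)$. Its corank is one.*

*(ii) $\tau=1-1/q$.*

*(iii) For almost every $u^0$ in a neighborhood of $u^\star$, $e_k\asymp k^{-1/(q-2)}$ as $k\to\infty$.*

*(iv) There are $\delta,C>0$ independent of $n$ and a point $\tilde u$ with $\operatorname{dist}(\tilde u,\mathcal S(f))\ge2\delta$ and $R(\tilde u)\le2^{-q/2}$. If $d>\sigma$ and $u^0=\tilde u$, then $\operatorname{dist}(u^k,\mathcal S(f))\ge\delta$ for all $k\le2^q/C$.*

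Since $(1-\tau)/(2\tau-1)=1/(q-2)$, part (iii) matches the upper estimate in [9, Corollary 4.3]. The first assertion of (iv) concerns the data alone, so it limits every reconstruction method.

For the second theorem, let $\omega$ be continuous on $[0,1]$ with $\omega(0)=0$, and extend it by $\omega(t+1)=\omega(t)+\omega(1)$. Define

$$\begin{aligned}
D(l,r)&=\max_{[l,r]}\omega-\max\{\omega(l),\omega(r)\},\\
\Xi(\omega)&=\max_{l_1\le r_1\le l_2\le r_2\le l_1+1}\ \min\{D(l_1,r_1),D(l_2,r_2)\}.
\end{aligned}\tag{2.4}$$

In words, $\Xi$ is the greatest height reached by two separate peaks within one period.

**Theorem 2.** *Let $\mathcal A=\mathcal A_a$ and let $u^\star\in\mathbb C^n$ be a standard complex Gaussian vector. There is $\kappa>0$, depending only on $a$, such that*

$$\frac{\log\mathcal K}{\sqrt n}\ \longrightarrow\ \kappa\,\Xi(W)\quad\text{in distribution as }n\to\infty .$$

*Here $W$ is standard Brownian motion, and $0<\Xi(W)<\infty$ almost surely. Moreover, there is $C$ independent of $n$ such that, with probability tending to one, $\tau=\frac12$ and*

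$$n^{-C}\mathcal K^{-2}\le1-\rho\le n^{C}\mathcal K^{-2}$$

*for almost every $u^0$ in a neighborhood of $u^\star$. The neighborhood depends on $u^\star$.*

The last theorem shows how far Theorem 1 could be strengthened. It follows from standard tools, and part (i) is a direct application of [12].

**Theorem 3.** *Let $n\ge3$ and let $u^\star$ be isolated, with positive data.*

*(i) For every $\mathcal A$ of full column rank, $1/(1-\tau)\le3^{2n-1}+1$.*

*(ii) If $\mathcal A=\mathcal A_a$ and the corank is one, then $1/(1-\tau)\le n2^n$.*

*(iii) Suppose the measurements include a one-dimensional Fourier pattern with a nowhere vanishing mask, sampled at $2n-1$ or more distinct frequencies. Then $1/(1-\tau)\le4n-4$.*

The proof is in Appendix A.6.

## 3. Local convergence analysis

### 3.1. From stability to rates

We use the following theorem of Gwoździewicz.

**Lemma 3.1** ([12]). *Let $h\ge0$ be real analytic near $0\in\mathbb R^N$, with an isolated zero at $0$. There is a least $q$ such that $h(x)\ge C^{-1}\|x\|^q$ near $0$. The least exponents in $\|\nabla h\|\ge C^{-1}\|x\|^\beta$ and $\|\nabla h\|\ge C^{-1}h^\tau$ are $\beta=q-1$ and $\tau=1-1/q$. If $h$ is a polynomial, then $q\le(\deg h-1)^N+1$.*

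For isolated $u^\star$, define its *order* $p$ as the least exponent such that $R(u)\ge C^{-1}\operatorname{dist}(u,\mathbb Tu^\star)^p$ near $u^\star$. Since $f>0$, the function $\mathcal F$ is analytic near $(u^\star,z^\star)$, and there

$$\mathcal F(u,z)\asymp\|z-\mathcal Au\|^2+R(u)^2 .$$

Restrict $\mathcal F$ to a real hyperplane transversal to the circle of solutions. The gradient of $\mathcal F$ is orthogonal to the orbits of $\mathbb T$, so its norm is comparable to that of the restricted gradient. Lemma 3.1 gives

$$q=2p,\qquad \tau=1-\frac1{2p}.\tag{3.1}$$

From now on all inner products are real. The Hessian $Q=\nabla^2B(z^\star)$ is given by

$$\langle Qh,h\rangle=\sum_j\varpi_j\big(\Re(\overline{z_j^\star}h_j)\big)^2,$$

where $\varpi_j=1/f_j$, $2/f_j$ or $4$ for the three metrics, respectively. Put

$$\mu=\min\{\langle Qh,h\rangle:\ h\in\operatorname{range}\mathcal A,\ h\perp\mathbf iz^\star,\ \|h\|=1\}.$$

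**Proposition 3.2.** *Suppose $\mu>0$. There is $C=C(\sigma,c,d)$ such that, for almost every $u^0$ near $u^\star$,*

$$\frac{\mu}{C(1+\|Q\|)^3}\le1-\rho\le Cm\mu .$$

**Proposition 3.3.** *Suppose $u^\star$ is isolated, of corank one and of order $p$. Then $e_k\asymp k^{-1/(2p-2)}$ for almost every $u^0$ near $u^\star$.*

See Appendices A.1–A.3 for the proofs.

### 3.2. Phase coordinates for the grating

Let $v=\mathbf Fu^\star$, with indices taken modulo $n$. Then $\mathcal A_au^\star=(v,y)$, where

$$y_j=av_{j-1}+v_j+av_{j+1}.$$

Conjugate inversion acts as $v\mapsto\bar v$. Write a nearby object as $(\mathbf Fu)_j=v_j(1+\xi_j)e^{\mathbf i\theta_j}$ with real $\xi,\theta$. The differences $\phi_j=\theta_{j+1}-\theta_j$ are subject only to

$$\textstyle\sum_j\phi_j=0.\tag{3.2}$$

When $\xi=0$, the first pattern is matched exactly, and the residuals of the second are

$$\begin{aligned}
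g_j(\phi_{j-1},\phi_j)&=\big|av_{j-1}e^{-\mathbf i\phi_{j-1}}+v_j+av_{j+1}e^{\mathbf i\phi_j}\big|^2-|y_j|^2\\
&=2a(\beta_j\phi_{j-1}-\alpha_j\phi_j)+O(\phi_{j-1}^2+\phi_j^2).
\end{aligned}\tag{3.3}$$

The coefficients are

$$\begin{aligned}
\alpha_j&=\Im(\bar y_jv_{j+1})=\Im\big(\overline{(v_j+av_{j-1})}\,v_{j+1}\big),\\
\beta_j&=\Im(\bar y_jv_{j-1})=\Im\big(\overline{(v_j+av_{j+1})}\,v_{j-1}\big).
\end{aligned}\tag{3.4}$$

The residual of the first pattern is comparable to $\|\xi\|$. Hence, near $u^\star$,

$$\operatorname{dist}(u,\mathbb Tu^\star)\asymp\|\xi\|+\|\phi\|,\qquad R(u)\asymp\|\xi\|+\|g(\phi)\|.\tag{3.5}$$

## 4. An object of exponential order

### 4.1. Construction

Let $s>1$ solve $a^2(s+1/s)=1$. Define $u^\star=\mathbf F^{-1}v$ by

$$\begin{gathered}
v_1=a,\qquad v_2=-1,\qquad v_3=1,\qquad v_4=-a(1+\mathbf is),\\
v_{j+2}=\mathbf iv_j\quad(3\le j\le n-4),\qquad v_{n-1}=-v_{n-2}/a,\qquad v_n=v_{n-2}.
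\end{gathered}\tag{4.1}$$

Since $a^2(1+\mathbf is)(1+\mathbf i/s)=\mathbf i$, we have

$$v_j=-a(1+\mathbf is_j)\,v_{j-1}\qquad(4\le j\le n-2),$$

where $s_j=s$ for even $j$ and $s_j=1/s$ for odd $j$. In particular $v_{n-2}/v_{n-3}=v_4$ is not real. Neither is $v_n=\mathbf i^{(n-6)/2}v_4$.

The $n$ equations fall into four groups.

**(a) Squaring equations, $4\le j\le n-3$.** Here $av_{j-1}+v_j=-as_jv_{j+1}$, so $y_j=a(1-s_j)v_{j+1}$. Thus $\alpha_j=0$, while $\beta_j\neq0$ because $v_{j+1}=\mathbf iv_{j-1}$. Also

$$g_j(0,\phi_j)=2a^2s_j|v_{j+1}|^2(1-\cos\phi_j).$$

The function $g_j$ depends only on $a$ and the parity of $j$.

**(b) Hinge equations, $j=1,\ n-2,\ n$.** We have

$$v_1+av_2=v_{n-2}+av_{n-1}=av_{n-1}+v_n=0 .$$

Therefore $g_1(\cdot,0)$, $g_{n-2}(\cdot,0)$ and $g_n(0,\cdot)$ vanish identically. Further, $y_1=av_n$, $y_{n-2}=av_{n-3}$ and $y_n=av_1$, so $\alpha_1$, $\alpha_{n-2}$ and $\beta_n$ are nonzero. Near $\phi=0$ it follows that

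$$|g_1|\asymp|\phi_1|,\qquad|g_{n-2}|\asymp|\phi_{n-2}|,\qquad|g_n|\asymp|\phi_{n-1}|.$$

These equations leave $\phi_{n-3}$ and $\phi_n$ free, although the system is overdetermined.

**(c) Extremal equations, $j=2,\ n-1$.** Here $|y_j|=|v_j|-a|v_{j-1}|-a|v_{j+1}|>0$. By the equality case of the triangle inequality, $g_j$ vanishes only when both arguments are multiples of $2\pi$. Also

$$g_2(0,\phi_2)=2a(1-a^2)(1-\cos\phi_2).$$

**(d) The equation $j=3$.** Here $y_3=1-a+av_4$, and both $\alpha_3=(1-a)\Im v_4$ and $\beta_3=a\Im v_4$ are nonzero.

All $|v_j|$ and $|y_j|$ belong to a finite set of positive numbers depending only on $a$. This gives the stated bounds on the data.

### 4.2. Proof of Theorem 1

*Uniqueness.* Let $\tilde v$ have the same data as $v$. By (c) with $j=2$, after a global phase shift, $\tilde v_j=v_j$ for $j=1,2,3$. Equation $3$ then determines $\Re\tilde v_4$. The first three entries are real, so after a possible conjugation $\tilde v_4=v_4$. The equations (a) successively give $\tilde v_j=v_j$ up to $j=n-2$. Finally, (c) with $j=n-1$ gives the last two entries.

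*Upper bound on the order.* Let $\phi$ be small and put $\epsilon=\|g(\phi)\|$. By (b), $\phi_1$, $\phi_{n-2}$ and $\phi_{n-1}$ are $O(\epsilon)$. By (c), (d) and (a),

$$\phi_2^2\le C(\epsilon+|\phi_1|),\qquad|\phi_3|\le C(\epsilon+|\phi_2|),\qquad\phi_j^2\le C(\epsilon+|\phi_{j-1}|)\quad(4\le j\le n-3).$$

Thus $|\phi_j|\le C\epsilon^{2^{2-j}}$ for $3\le j\le n-3$. The remaining variable $\phi_n$ is controlled by (3.2). Together with (3.5), this gives $p\le2^{n-5}$.

*Lower bound on the order.* For $3\le j\le n-3$ we have $\beta_j\ne0$, so the implicit function theorem solves $g_j=0$ for $\phi_{j-1}$. At most three different functions occur among these $g_j$. Hence there is $L\ge1$, depending only on $a$, such that the solution exists for $|\phi_j|\le1/L$ and satisfies

$$|\phi_{j-1}|\le L\phi_j^2\quad(j\ge4),\qquad|\phi_2|\le L|\phi_3| .$$

For $0<t\le1/L$, set $\xi=0$, $\phi_{n-3}=t$ and $\phi_1=\phi_{n-2}=\phi_{n-1}=0$. Solve for $\phi_{n-4},\dots,\phi_2$ in turn, and choose $\phi_n$ to satisfy (3.2). Call the resulting object $u(t)$. By construction and by (b) and (c), every residual except $g_2$ is zero. Therefore

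$$R(u(t))=g_2(0,\phi_2)\le\phi_2^2\le(Lt)^{2^{n-5}}.\tag{4.2}$$

Since $\|\phi\|\ge t$ and $u(t)\to u^\star$ up to phase as $t\to0$, we get $p=2^{n-5}$. Now (3.1) proves (ii).

*Corank.* The linearized equations force $\xi=0$ and $\phi_1=\phi_{n-2}=\phi_{n-1}=0$. Together with (3.2), they determine all other $\phi_j$ from $\phi_{n-3}$. So the corank is at most one, and it is not zero because $p>1$. This completes (i), and Proposition 3.3 gives (iii).

*Stagnation.* Put $t=1/(2L)$ and $\tilde u=u(t)$. Then (4.2) gives $R(\tilde u)\le2^{-q/2}$.

The ratio of the Fourier coefficients with indices $n-2$ and $n-3$ equals $e^{\mathbf it}v_4$ at $\tilde u$. On $\mathcal S(f)$ it equals $v_4$ or $\bar v_4$. After enlarging $L$ if necessary, these three numbers are distinct. They do not depend on $n$, and neither do the moduli of the two coefficients. Hence $\operatorname{dist}(\tilde u,\mathcal S(f))\ge2\delta$ with $\delta>0$ independent of $n$.

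For $d>\sigma$, the sufficient decrease estimate [9, Lemma 4.1] gives

$$\mathcal F(u^k,z^k)-\mathcal F(u^{k+1},z^{k+1})\ge(c-\tfrac\sigma2)\|\mathcal A(u^{k+1}-u^k)\|^2 .$$

Summing and using the Cauchy–Schwarz inequality, we obtain

$$\|u^k-\tilde u\|^2\le\frac{k\,\mathcal F(\tilde u,\mathcal A\tilde u)}{c-\sigma/2}\le C'k\,2^{-q},$$

with $C'$ independent of $n$. This proves (iv). ∎

## 5. Gaussian objects

Now the $v_j$ are independent standard complex Gaussians. In this section $n^{O(1)}$ denotes a factor between $n^{-C}$ and $n^C$, with $C$ deterministic and independent of $n$.

### 5.1. The random potential

Put $\gamma_j=\beta_j/\alpha_j$, extended periodically to $j\in\mathbb Z$. By (3.3), the linearized problem is governed by

$$(J\phi)_j=\phi_j-\gamma_j\phi_{j-1},\qquad\nu=\min\Big\{\|J\phi\|_\infty:\ \phi\in\mathbb R^{\mathbb Z_n},\ \|\phi\|_\infty=1,\ \sum_j\phi_j=0\Big\}.$$

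Define $\psi_j$ for $j\in\mathbb Z$ by $\psi_0=1$ and $\psi_j=\gamma_j\psi_{j-1}$. Let $\omega_n$ be the piecewise linear function with $\omega_n(j/n)=\log|\psi_j|$. It satisfies the extension rule used in (2.4). Put $\Lambda_n=\Xi(\omega_n)$.

**Lemma 5.1.** *There is $\kappa=\kappa(a)>0$ such that $\omega_n/\sqrt n$ converges in distribution to $\kappa W$ in $C[0,1]$.*

The signs of the $\psi_j$ are random. The next lemma rules out large cancellations among them.

**Lemma 5.2.** *There is $C_0$ such that the following hold with probability tending to one.*

*(i) All of $|v_j|,|y_j|,|\alpha_j|,|\beta_j|$ lie in $[n^{-C_0},n^{C_0}]$.*

*(ii) For every integer interval $A$ with at most $n$ elements and every $j\in A$,*

$$\Big|\sum_{i\in A}\psi_i\Big|\ge n^{-C_0}|\psi_j| .$$

The proofs are in Appendices A.4 and A.5.

### 5.2. The slowest mode

Each peak of $\omega_n$ supports an approximate null vector of $J$. By Lemma 5.2(ii), a single such vector cannot satisfy (3.2), whereas a combination of two can. This is why two peaks appear in (2.4).

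**Lemma 5.3.** *Let $n$ be large. If the conclusions of Lemma 5.2 hold and $\Lambda_n\ge n^{1/4}$, then $\nu=n^{O(1)}e^{-\Lambda_n}$.*

*Proof. Upper bound.* Round the four optimal endpoints in (2.4) down to multiples of $1/n$. This changes each $D$ by $O(\log n)$. We obtain integers $l_1\le r_1\le l_2\le r_2\le l_1+n$ such that

$$\max\{|\psi_{l_i}|,|\psi_{r_i}|\}\le n^{O(1)}e^{-\Lambda_n}\max_{l_i<j<r_i}|\psi_j|,\qquad i=1,2 .$$

Let $\phi^{(i)}$ equal $\psi_j$ on $l_i<j<r_i$ and vanish elsewhere on $\mathbb Z_n$. The only nonzero entries of $J\phi^{(i)}$ are $\psi_{l_i+1}$ and $-\psi_{r_i}$. Hence

$$\|J\phi^{(i)}\|_\infty\le n^{O(1)}e^{-\Lambda_n}\|\phi^{(i)}\|_\infty .$$

The two vectors have disjoint supports, and some nonzero combination of them has zero sum. This gives $\nu\le n^{O(1)}e^{-\Lambda_n}$.

*Lower bound.* Let $\phi$ attain $\nu$. By the upper bound we may choose $\epsilon$ with $\nu<\epsilon<\exp(-n^{1/4}/2)$. Put $\epsilon'=n^{C_0+3}\epsilon$.

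Split the set $\{j:|\phi_j|>\epsilon'\}$ into maximal cyclic arcs, and lift each arc to an integer interval. If the set is all of $\mathbb Z_n$, use the single interval $\{1,\dots,n\}$. Within an arc,

$$\gamma_j\phi_{j-1}=\phi_j\big(1+O(n^{-C_0-3})\big).$$

So $\phi_j/\psi_j$ is constant on each arc up to a factor $1+O(n^{-C_0-2})$.

Let $A_1$ be an arc containing an index at which $|\phi_j|=1$. Lemma 5.2(ii) gives

$$\Big|\sum_{j\in A_1}\phi_j\Big|\ge n^{-C_0}-O(n^{-C_0-1})\ge\tfrac12n^{-C_0}.$$

The total sum is zero. Hence some index outside $A_1$ has $|\phi_j|\ge\frac12n^{-C_0-1}>\epsilon'$, and it lies in a second arc $A_2$.

Each endpoint of $A_1$ or $A_2$ is adjacent to an index where $|\phi_j|\le\epsilon'$. Since $|\gamma_j|=n^{O(1)}$, we have $|\phi_j|\le n^{O(1)}\epsilon$ at these endpoints. On each arc $\phi$ is nearly proportional to $\psi$, so both arcs have $D\ge\log(1/\epsilon)-O(\log n)$. Thus $\Lambda_n\ge\log(1/\epsilon)-O(\log n)$. Let $\epsilon\downarrow\nu$. ∎

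### 5.3. Proof of Theorem 2

The functional $\Xi$ is positively homogeneous and continuous on $C[0,1]$. Lemma 5.1 therefore gives $\Lambda_n/\sqrt n\to\kappa\Xi(W)$ in distribution. Almost surely, the maximum of $W$ on each half of $[0,1]$ exceeds its values at the endpoints of that half. So $\Xi(W)>0$, and the hypotheses of Lemma 5.3 hold with probability tending to one.

Work on this event, and consider a tangent vector $\dot v_j=v_j(\xi_j+\mathbf i\theta_j)$. Its distance from $\mathbb R\mathbf iv$ is $n^{O(1)}(\|\xi\|+\|\phi\|)$. The derivatives of the two patterns in this direction are

$$2|v_j|^2\xi_j\qquad\text{and}\qquad\ell_j(\xi)-2a\alpha_j(J\phi)_j,$$

where the $\ell_j$ are linear forms of polynomially bounded norm. The derivative of the data thus has norm $n^{O(1)}(\|\xi\|+\|J\phi\|)$. Since $\nu<1$ and $\varpi_j=n^{O(1)}$, it follows that

$$\mathcal K=n^{O(1)}\nu^{-1},\qquad\mu=n^{O(1)}\nu^2,\qquad\|Q\|\le n^{O(1)} .$$

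Lemma 5.3 now gives $\log\mathcal K=\Lambda_n+O(\log n)$, which proves the limit law. As $\mathcal K$ is finite, $u^\star$ is isolated with $p=1$, so $\tau=\frac12$. Proposition 3.2 with $m=2n$ gives the bounds on $\rho$. ∎

## 6. Conclusions and future works

The rate estimate of [9] cannot be made linear, or given a dimension-free exponent, over all masked Fourier measurements. This remains so for noiseless positive data, a well-conditioned operator and a solution that is unique up to trivial ambiguities. For the same masks, the linear rate at a Gaussian object deteriorates like $1-\exp(-\Theta(\sqrt n))$.

Our lower bounds use the fact that a grating couples only neighboring Fourier coefficients. They do not cover the random octanary masks or the ptychographic scans in the experiments of [9], and they are consistent with the fast convergence reported there. The worst-case exponent for those designs remains open. So does the optimal base of the exponential for general operators, which Theorems 1 and 3 place between $2$ and $9$.

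## Appendix A. Proofs

### A.1. Linearization and removal of the global phase

Use the variables $x=(w,z)\in\operatorname{range}\mathcal A\times\mathbb C^m$, where $w=\mathcal Au$, and put $x^\star=(z^\star,z^\star)$.

Since $z^\star$ minimizes $B$, every proximal point of $\hat z$ lies within $\|\hat z-z^\star\|$ of $\hat z$. As $d+Q$ is positive definite, the implicit function theorem shows that (2.2) is a single-valued analytic map $T$ near $\mathbb Tx^\star$. It commutes with the action of $\mathbb T$. For $(w^+,z^+)=Tx$ we have

$$\begin{aligned}
c(w^+-w)&=-\nabla_w\mathcal F(x),\\
-\sigma(w^+-w)+d(z^+-z)+\nabla B(z^+)-\nabla B(z)&=-\nabla_z\mathcal F(x).
\end{aligned}$$

With $N(w,z)=(cw,\ -\sigma w+(d+Q)z)$, this yields

$$Tx-x=-N^{-1}\nabla\mathcal F(x)+O\big(\|x-x^\star\|\,\|\nabla\mathcal F(x)\|\big).\tag{A.1}$$

Let $H=\nabla^2\mathcal F(x^\star)$, so that $\langle Hx,x\rangle=\sigma\|z-w\|^2+\langle Qz,z\rangle$. The derivative of $T$ at $x^\star$ is $G=\mathbf I-N^{-1}H$.

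The operator $E=\operatorname{diag}(2c-\sigma,\ 2d-\sigma+Q)$ is positive definite, and $N+N^T=H+E$. In particular $\langle Nx,x\rangle>0$ for $x\ne0$. We also obtain the classical identity from the theory of successive overrelaxation,

$$\langle Hx,x\rangle-\langle HGx,Gx\rangle=\langle EN^{-1}Hx,N^{-1}Hx\rangle .$$

Apply its Hermitian extension to an eigenvector of $G$ with eigenvalue $\lambda\neq1$. Such a vector has $Hx\ne0$, so

$$1-|\lambda|^2\ge\lambda_{\min}(E)\,\|N\|^{-2}\lambda_+(H)>0,\tag{A.2}$$

where $\lambda_+(H)$ is the least positive eigenvalue of $H$.

The hyperplane $\Sigma=\{x:\langle Nx,\mathbf ix^\star\rangle=0\}$ contains $x^\star$ and is transversal to $\mathbf ix^\star$. Since $H\mathbf ix^\star=0$, it contains the range of $\mathbf I-G$ and is therefore $G$-invariant.

Let $\Phi$ be the map on $\Sigma$, near $x^\star$, given by $T$ followed by the small rotation that returns the point to $\Sigma$. By (A.1) and $\langle\nabla\mathcal F(x),\mathbf ix\rangle=0$, the rotation angle is $O(\|x-x^\star\|\,\|\nabla\mathcal F(x)\|)$. So $\Phi$ is analytic, satisfies (A.1), and has derivative $G|_\Sigma$ at $x^\star$.

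After a rotation, the starting points of P³ALM lie in

$$\Sigma_0=\{(h,h):\ h\in\operatorname{range}\mathcal A,\ h\perp\mathbf iz^\star\}\subset\Sigma .$$

Null subsets of $\Sigma_0$ near $x^\star$ correspond to null sets of $u^0$. As long as the orbit stays near $x^\star$, we have $e_k\asymp\|\Phi^k(x^0)-x^\star\|$.

The following cone argument is standard in stable manifold theory.

**Lemma A.1.** *Let $r\in(0,1)$ not be the modulus of an eigenvalue of $G$. Let $V_r\subset\Sigma$ be the spectral subspace for the eigenvalues with $|\lambda|<r$, and suppose $\Sigma_0\not\subset V_r$. Then there is a neighborhood $U$ of $x^\star$ such that the points of $\Sigma_0$ whose orbits stay in $U$ and approach $x^\star$ at rate $O(r^k)$ form a null set.*

*Proof.* Fix $\hat x\in\Sigma_0\setminus V_r$. Write $x=x'+x''$ according to $V_r$ and its spectral complement. Choose norms on these two spaces and $\epsilon>0$ such that

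$$\|Gx'\|\le r\|x'\|,\qquad\|Gx''\|\ge(r+2\epsilon)\|x''\| .$$

Scale the second norm so that $\hat x$ lies in the cone $\|x'\|\le\|x''\|$, and use the maximum of the two norms on $\Sigma$.

Let $U$ be a ball on which $\Phi-G$ is $\epsilon$-Lipschitz. If the difference of two points of $U$ lies in the cone, so does the difference of their images, and its norm is multiplied by at least $r+\epsilon$. Hence each line parallel to $\hat x$ contains at most one of the points in question. These points form a Borel set, so Fubini's theorem applies. ∎

### A.2. Proof of Proposition 3.2

Given $x=(w,z)$, write $w=h+t\mathbf iz^\star$ with $h\perp\mathbf iz^\star$. Then

$$\|x-t\mathbf ix^\star\|^2\le3\|h\|^2+2\|z-w\|^2,\qquad\mu\|h\|^2\le2\langle Qz,z\rangle+2\|Q\|\,\|z-w\|^2 .$$

Since $\mu\le\|Q\|$, we get $\ker H=\mathbb R\mathbf ix^\star$ and $\lambda_+(H)\ge\mu/(6+8\|Q\|/\sigma)$. By (A.2), the spectral radius of $G|_\Sigma$ is at most $1-\mu/(C(1+\|Q\|)^3)$. By Ostrowski's theorem [17, Section 10.1], $x^\star$ is a stable attracting fixed point of $\Phi$, and $\rho$ is at most this spectral radius. This proves the first inequality.

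For the second, let $h$ attain $\mu$ and put $\hat x=(h,h)\in\Sigma_0$. Suppose that $\hat x\in V_r$. On $V_r$, the form $\langle H\cdot,\cdot\rangle$ is an inner product, and $H(\mathbf I-G)^{-1}=N$. Take an $H$-orthonormal basis $(b_i)$ of $V_r$ with $b_1=\hat x/\sqrt\mu$. Since $\dim V_r\le4m$,

$$\frac{4m}{1-r}\ge\operatorname{tr}\big((\mathbf I-G)|_{V_r}\big)^{-1}=\sum_i\langle Nb_i,b_i\rangle\ge\frac{c+d-\sigma}\mu .$$

Thus $\hat x\notin V_r$ whenever $1-r>\epsilon_0:=4m\mu/(c+d-\sigma)$.

If $\epsilon_0\ge\frac12$, then $1-\rho\le2\epsilon_0$ trivially. Otherwise apply Lemma A.1 with some $r\in(1-2\epsilon_0,1-\epsilon_0)$. It gives $\rho\ge r$ for almost every nearby start. ∎

### A.3. Proof of Proposition 3.3

Put $q=2p$. Because the corank is one, $\ker H\cap\Sigma$ is spanned by a vector $\hat x\in\Sigma_0$. The space $V=\{x\in\Sigma:\langle Nx,\hat x\rangle=0\}$ is a $G$-invariant complement of $\hat x$ in $\Sigma$. By (A.2), $V$ has a norm in which $G$ is a strict contraction.

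The implicit function theorem gives an analytic curve $\Gamma(t)=x^\star+t\hat x+\chi(t)$, with $\chi(t)\in V$ and $\chi(t)=O(t^2)$, such that

$$\Phi(\Gamma(t))-\Gamma(t)=\vartheta(t)\hat x,\qquad\vartheta(t)=O(t^2).$$

Write $x=\Gamma(t)+\eta$ with $\eta\in V$, and put $\epsilon=|t|+\|\eta\|$. Then

$$\Phi(x)-x=\vartheta(t)\hat x+(G-\mathbf I)\eta+O(\epsilon\|\eta\|).\tag{A.3}$$

By (A.1), $\|\nabla\mathcal F(x)\|\asymp|\vartheta(t)|+\|\eta\|$. Lemma 3.1 then shows that $\vartheta$ vanishes to order exactly $q-1$, say $\vartheta(t)=-\kappa_0t^{q-1}+O(|t|^q)$. Using (A.1) again,

$$\frac d{dt}\mathcal F(\Gamma(t))=\kappa_0t^{q-1}\big(\langle N\hat x,\hat x\rangle+O(t)\big).$$

Since $\mathcal F\ge0$, the integer $q$ is even and $\kappa_0>0$.

For small $\epsilon$, (A.3) and $\chi'(t)=O(t)$ give the iteration in the form

$$t^+=t+\vartheta(t)+O(\epsilon\|\eta\|),\qquad\|\eta^+\|\le r_1\|\eta\|+C|t|^q,\tag{A.4}$$

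with a fixed $r_1<1$. Hence $\epsilon^+\le\epsilon-C^{-1}(|t|^{q-1}+\|\eta\|)$. So all nearby orbits stay nearby and converge to $x^\star$.

By (A.4), the region $\|\eta\|<|t|^{q-1}$ is forward invariant near $x^\star$, and inside it $t^+=t-\kappa_0t^{q-1}+O(t^q)$. An orbit that enters this region therefore satisfies

$$t_{k+1}^{2-q}-t_k^{2-q}\to(q-2)\kappa_0 ,$$

which gives $e_k\asymp|t_k|\asymp k^{-1/(q-2)}$.

Along an orbit that never enters the region, $|t|^q\le|t|\,\|\eta\|$. Then (A.4) shows that $\|\eta_k\|$ decays geometrically, and so does $|t_k|\le\|\eta_k\|^{1/(q-1)}$. All such orbits converge at rate $O(r^k)$ with one common $r<1$. Since $\hat x\in\Sigma_0\setminus V_r$, their starting points form a null set by Lemma A.1. ∎

### A.4. Proof of Lemma 5.1

First let $(v_j)$ be independent and indexed by $\mathbb Z$, and put $X_j=\log|\beta_j|-\log|\alpha_j|$. By (3.4), $\alpha_j$ and $\beta_j$ have the same law, that of the product of a Rayleigh variable and an independent centered normal variable. So $(X_j)$ is stationary, $2$-dependent and centered, with finite moments.

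For such sequences $\operatorname{Var}(X_1+\dots+X_n)/n$ has a limit $\kappa^2$. If $\kappa>0$, the interpolated partial sums divided by $\sqrt n$ converge in distribution to $\kappa W$ [3, Theorem 20.1]. The cyclic model differs only in $X_1$ and $X_n$, whose laws do not depend on $n$, so the limit is the same.

It remains to show that $\kappa>0$. Condition on all $v_j$ with $3\nmid j$. The sums $X_{3i-1}+X_{3i}+X_{3i+1}$ are then independent, so

$$\kappa^2\ge\tfrac13\,\mathbb E\operatorname{Var}\big(X_{-1}+X_0+X_1\mid v_{\pm1},v_{\pm2}\big).$$

At $v_0=v_{-1}+av_{-2}$ we have $\alpha_{-1}=0$. At this point $\beta_{-1}\beta_0\beta_1$ is a real polynomial in the other four variables. It equals $-2a(1+a)$ at $(v_{-2},v_{-1},v_1,v_2)=(1,\mathbf i,1,0)$, so it is almost surely nonzero. Consequently $X_{-1}+X_0+X_1$ tends to $+\infty$ as $v_0$ approaches this point, and the conditional variance is almost surely positive. ∎

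### A.5. Proof of Lemma 5.2

We use the following consequence of the Carbery–Wright inequality [8]. Let $P$ be a real polynomial of degree at most $\ell$ in a fixed number of independent standard Gaussians, with some coefficient of modulus at least one. Then

$$\mathbb P(|P|\le\epsilon)\le C\epsilon^{1/\ell},\tag{A.5}$$

where $C$ depends only on $\ell$ and the number of variables. Part (i) follows from (A.5), Gaussian tail bounds and a union bound.

For (ii), there are at most $n^3$ pairs $(A,j)$ up to translation by $n$. By stationarity it suffices to take $j=0$ and to bound the failure probability by $O(n^{-4})$, uniformly in $A$. Let $n\ge5$ and $Y=\sum_{i\in A}\psi_i$. Apart from $\psi_0=1$, the terms of $Y$ have the form

$$\gamma_1\gamma_2\cdots\gamma_i\qquad\text{or}\qquad(\gamma_0\gamma_{-1}\cdots\gamma_{1-i})^{-1},\qquad1\le i\le n-1 .$$

Modulo $n$, products of the first kind do not contain $\gamma_0$, and those of the second kind do not contain $\gamma_1$.

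Freeze all variables except $v_1\in\mathbb R^2$. Only $\gamma_0,\gamma_1,\gamma_2$ depend on $v_1$, and their numerators and denominators are affine in it. Put $\Pi=\beta_0\alpha_1\alpha_2\beta_2$. Then $P=\Pi Y$ is a polynomial of degree at most four in $v_1$. Each of its terms other than $\Pi$ is divisible by $\beta_1$ or by $\alpha_0$. So if $v^\circ$ solves the affine system $\alpha_0=\beta_1=0$, then

$$P(v^\circ)=\Pi(v^\circ).$$

Both $v^\circ$ and $\Pi(v^\circ)$ are rational functions of the real and imaginary parts of $(v_{-1},v_0,v_2,v_3)$. They do not depend on $n$ or $A$. At $(\mathbf i,1,-\mathbf i,1)$ the system is nonsingular, with

$$v^\circ=1+\mathbf ia,\qquad\Pi(v^\circ)=-(1+a)^2(1-a^4)\ne0 .$$

Apply (A.5) and Gaussian tail bounds to the numerators and denominators of these rational functions. Outside an event of probability $O(n^{-4})$, we get $|v^\circ|\le n^C$ and $|P(v^\circ)|\ge n^{-C}$. Then $P$ has a coefficient of modulus at least $n^{-C'}$.

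Now apply (A.5) in the variable $v_1$. Outside a further event of probability $O(n^{-4})$, we have $|P(v_1)|\ge n^{-C''}$ and $|\Pi(v_1)|\le n$. Hence $|Y|\ge n^{-C''-1}$. ∎

### A.6. Proof of Theorem 3

By (3.1), we have to bound $2p$.

(i) Apply Lemma 3.1 to the quartic polynomial $R^2$ on the hyperplane $(\mathbf iu^\star)^\perp$, which has real dimension $2n-1$.

(ii) Because the corank is one, some $n-2$ of the $g_j$ have independent differentials on the hyperplane (3.2). They cut out a smooth analytic curve. Since the solution is isolated, one further $g_j$ vanishes along this curve to a finite order $p'$. By (3.5), $p\le p'$.

In the variables $\zeta_j=e^{\mathbf i\phi_j}$, each $\zeta_{j-1}\zeta_jg_j$ is a polynomial of degree at most two in each of $\zeta_{j-1}$ and $\zeta_j$. The number $p'$ is the multiplicity of the isolated root $(1,\dots,1)$ of the system formed by our $n-1$ equations and $\prod_j\zeta_j=1$.

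The multihomogeneous Bézout theorem [19, Chapter 8] bounds the number of isolated roots, counted with multiplicity, by the coefficient of $x_1\cdots x_n$ in

$$(x_1+\dots+x_n)\prod_{j\ne j_0}(2x_{j-1}+2x_j),$$

where $j_0$ is the omitted equation. This coefficient is $n2^{n-1}$.

(iii) This is the usual perturbation argument for spectral factorization. Let $I$ be the mask, and put

$$P_u(\zeta)=\sum_{t=0}^{n-1}I(t)u(t)\zeta^t,\qquad P_u^\#(\zeta)=\zeta^{n-1}\overline{P_u(1/\bar\zeta)} .$$

The data determine the coefficients of $P_uP_u^\#$ linearly, by interpolation. Regard this product as a binary form of degree $2n-2$, with roots on the Riemann sphere, and put $\epsilon=R(u)^{1/(2n-2)}$. Every root of $P_u$ then lies within $O(\epsilon)$ of a root of $P_{u^\star}P^\#_{u^\star}$.

For $u$ near $u^\star$, the roots of $P_u$ can be matched with nearby roots of $P_{u^\star}$. The matched root is the nearest root of $P_{u^\star}P^\#_{u^\star}$, so matched roots differ by $O(\epsilon)$. Hence $\|u-\lambda u^\star\|=O(\epsilon)$ for some $\lambda\in\mathbb C$. Comparing the data gives $|\lambda|=1+O(\epsilon)$. Thus $p\le2n-2$. ∎
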